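\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[Halley's method without scaling]{Structure preservation without scaling in Halley's method for the matrix $p$th root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a nonsingular $M$-matrix $A$ has been scaled so that its diagonal entries are at most $1$, Schr\"oder's method and Halley's method for $A^{1/p}$, started from the identity, are known to generate $M$-matrices. We ask whether the scaling is needed. For Schr\"oder's method it is, apart from Newton's method for the square root. For Halley's method we prove that it is not, for any integer $p\ge 2$: every $M$-matrix, singular or not, and every starting matrix $\sigma I$ with $\sigma>0$ give a sequence of nonsingular $M$-matrices. A similar result holds for real nonsingular $H$-matrices with positive diagonal entries. The reason is that all scalar Halley iterates are Bernstein functions, although they can have nonreal poles.
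\end{abstract}

\maketitle

\section{Introduction}

Let $p\ge 2$ be an integer and let $A$ be a nonsingular $M$-matrix. The principal $p$th root $A^{1/p}$ is then a nonsingular $M$-matrix too \cite{ando80}, and one would like its approximations to have the same structure. See \cite{high08} for a general account of matrix roots.

We consider approximations $X_k=x_k(A)$ that come from a scalar iteration for $a^{1/p}$. Halley's method is
\begin{equation}\label{hal}
x_{k+1}=x_k\,\frac{(p-1)x_k^p+(p+1)a}{(p+1)x_k^p+(p-1)a},\quad x_0=1.
\end{equation}
Schr\"oder's method is $x_{k+1}=x_kT_m(1-ax_k^{-p})$, $x_0=1$, where $T_m(z)=\sum_{i=0}^m b_iz^i$ is the Taylor polynomial of $(1-z)^{1/p}$ of degree $m\ge1$. The case $m=1$ is Newton's method.

Guo \cite{guo10} conjectured that, for Newton's method and Halley's method, the coefficients of $z,z^2,\ldots$ in $x_k(1-z)$ are nonpositive. For Halley's method this was proved by Kouba \cite{koub12} when $p=2$, and for both methods and all $p$ by Lu and Guo \cite{lugu18}. Guo and Lu \cite{gulu20} then proved it for the whole Schr\"oder family. Consequently, all these methods generate $M$-matrices, provided that the diagonal entries of $A$ are at most $1$.

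The proviso appears because the expansions are taken about $a=1$. It can be met by scaling $A$, but this ties the starting matrix to the upper end of the spectrum. Is the proviso a property of the methods, or only of the proofs? We have not found this question in the literature.

The answer depends on the method. For Schr\"oder's method with $(m,p)\ne(1,2)$, simple examples show that the diagonal must be restricted (Theorem \ref{schr}). Our main result is that Halley's method needs no restriction for any $p\ge2$ (Theorem \ref{mat}). It follows from the representation
\begin{equation}\label{bern}
x_k(a)=x_k(0)+\int_0^\infty(1-e^{-at})\nu_k(t)\,dt,\quad \nu_k\ge0,
\end{equation}
which says that $x_k$ is a Bernstein function \cite{ssv12}. Thus the sign pattern found in \cite{lugu18} at $a=1$ holds at every point $a>0$.

The connection between \eqref{bern} and $M$-matrices is classical; see \cite{bcn05,miwi79}. The difficulty is the sign of $\nu_k$. For $p=2$ all poles of $x_k$ are real, and the sign can be read from the partial fractions, as in \cite{koub12}. But nonreal poles occur already for $p=3$ and $k=2$. So the theory of Pick functions, which is the usual source of results of this kind \cite{ando80,jmt26}, does not apply.

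\section{Preliminaries}

From now on $x_k$ is given by \eqref{hal}. We put
$$
\alpha=\frac1p,\quad \lambda=\frac{p+1}{p-1},\quad \mu=\lambda^p>e^2,\quad H(a)=\frac{1+\lambda a}{\lambda+a},\quad F(a)=\frac{a}{H(a)^{p}}.
$$
With $u_k=ax_k^{-p}$ we have $x_{k+1}=x_kH(u_k)$ and $u_{k+1}=F(u_k)$. Note that $u_k(1/a)=1/u_k(a)$.

Power series of the residual $1-u_k$ are a main tool in \cite{gulu20,lugu18}. We use the same idea, but in a variable that maps the right half-plane onto the unit disk. Let
$$
q=\frac{1-a}{1+a},\quad q_k=\frac{1-u_k}{1+u_k},\quad Y_k=\frac1{q_k^2}-1=\frac{4u_k}{(1-u_k)^2}.
$$
Then $H(a)=(1-\alpha q)/(1+\alpha q)$ and $aF'(a)/F(a)=D(q)$, where
$$
D(q)=\frac{(1-\alpha^2)q^2}{1-\alpha^2q^2}.
$$
We also let
$$
W(q)=H(a)D(q)=\frac{(1-\alpha^2)q^2}{(1+\alpha q)^2}=\frac{\lambda(1-a)^2}{(a+\lambda)^2}.
$$
The chain rule gives
\begin{equation}\label{Dw}
D_k:=\frac{au_k'}{u_k}=\prod_{j<k}D(q_j),\qquad
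w_k:=x_k-pax_k'=x_kD_k=\prod_{j<k}W(q_j).
\end{equation}
When a subscripted function is given an argument, that argument is a value of $a$.

The numbers $\binom pn\alpha^n$ do not increase with $n$, and the first two are equal. Hence
$$
(1-q)(1+\alpha q)^p=1-E(q)-O(q),
$$
where $E$ is an even polynomial divisible by $q^2$, $O$ is an odd polynomial divisible by $q^3$, and both have nonnegative coefficients. Moreover, $O(1)=1-E(1)=(1-\alpha)^p$. Since $F=(1-E-O)/(1-E+O)$, we get
$$
q_{k+1}=\varphi(q_k),\qquad Y_k=\frac{Y_0}{\Omega_k},\qquad \Omega_k=\prod_{j<k}\Omega(q_j),
$$
with
$$
\varphi(q)=\frac{O(q)}{1-E(q)},\qquad \Omega(q)=\frac{O(q)^2}{q^2(1-\alpha^2q^2)^p}.
$$
Here $\varphi(1)=D(1)=1$ and $\Omega(1)=1/\mu$. These formulas yield the next lemma.

\begin{lem}\label{ser}
The functions $q_k$, $D_k$, $\Omega_k$ and $1/x_k$ have power series in $q$ with nonnegative coefficients and radius of convergence greater than $1$. In particular, $D_k=\sum\pi_Nq^N$, where $N$ runs over even integers $N\ge3^k-1$, $\pi_N\ge0$ and $\sum\pi_N=1$. For $0\le q\le1$ we have $\varphi(q)\le q^3$, $D(q)\le q^2$ and $\Omega(q)\le q^4/\mu$.
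\end{lem}

For $\Re a\ge0$ we thus have $|q_j|\le1$ for all $j$, so $x_k$ has no zeros or poles there. Also $x_k(0)=\lambda^{-k}$ and $x_k(\infty)=\lambda^k$. Partial fractions give
\begin{equation}\label{lap}
x_k(a)=\lambda^k-\int_0^\infty e^{-at}\nu_k(t)\,dt,\qquad \nu_k(t)=-\sum\operatorname{Res}\,e^{at}x_k(a).
\end{equation}
This is \eqref{bern}, except for the sign of $\nu_k$. If $b$ is a simple zero of $u_{k-1}+\lambda$ at which $x_{k-1}$ is analytic, its contribution to $\nu_k(t)$ is
\begin{equation}\label{res}
\frac{(\lambda^2-1)x_{k-1}(b)}{u_{k-1}'(b)}\,e^{bt}.
\end{equation}

We will need estimates slightly to the left of the imaginary axis. The function $F$ maps $(-1/\lambda,0]$ increasingly onto $(-\infty,0]$. So for $j\ge0$ and $0<v\le2-\sqrt3$ there is a unique $\epsilon>0$ such that $u_j$ maps $[-\epsilon,0]$ increasingly onto $[-v,0]$. Let $r=(1+\epsilon)/(1-\epsilon)$. The region $|q|\le r$ is the complement of the open disk with diameter $[-1/\epsilon,-\epsilon]$. It is described by
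\begin{equation}\label{disk}
1+|a|^2+(\epsilon+1/\epsilon)\Re a\ge0.
\end{equation}

\begin{lem}\label{ext}
Let $p\ge3$. Then $ve^{-0.7v}\le\mu^j\epsilon\le v$, and $D_j\ge1$ on $[-\epsilon,0]$. For $|q|\le r$, the series of $q_j$, $D_j$, $\Omega_j$ and $1/x_j$ converge, $x_{j+1}$ has no zeros or poles, and
$$
|q_j|\le\frac{1+v}{1-v},\quad |D_j|\le\frac1{1-0.65v},\quad |Y_j|\ge\frac{4v}{(1+v)^2}\,\rho,\quad\text{where }\rho=\frac{(1+\epsilon)^2|a|}{\epsilon|1-a|^2}.
$$
\end{lem}

\begin{proof}
Take $a\in[-\epsilon,0)$. Since $|u_{i+1}|\ge\mu|u_i|$ for $i<j$, we have $\mu^j\epsilon\le v$ and $\sum_{i<j}|u_i|\le v/(\mu-1)$. From $\mu\ge e^2(1+2\alpha^2/3)$ we get $(1-\alpha^2)(\mu-1)\ge6.16$. Hence $\sum_{i<j}4|u_i|/(1-\alpha^2)\le0.65v$. Now
$$
1\ge\frac1{D(q_i)}=1+\frac{Y_i}{1-\alpha^2}\ge1-\frac{4|u_i|}{1-\alpha^2}
$$
and
$$
\log\frac{|u_{i+1}|}{\mu|u_i|}=p\log\frac{1-|u_i|/\lambda}{1-\lambda|u_i|}\le\frac{4|u_i|}{(1-\alpha^2)(1-\lambda|u_i|)},
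$$
where $\lambda|u_i|\le v\lambda^{1-p}\le v/4<0.067$. Multiplying the first inequalities and adding the second ones gives the bounds for $D_j$ on $[-\epsilon,0]$ and the lower bound for $\epsilon$.

For $1\le q\le r$ and $i\le j$ we have $1\le q_i\le(1+v)/(1-v)\le\sqrt3<p$. In particular $E(q_i)$ stays below $1$ for $i<j$. So the series converge at $q=r$, and by Lemma \ref{ser} their moduli in $|q|\le r$ are largest there. The remaining statements follow, using $Y_j=Y_0/\Omega_j$ for the last one.
\end{proof}

The function $w_k$ is easier to estimate than $x_k$, and $\nu_k$ can be recovered from it. For fixed $t>0$ and $a\notin[0,\infty)$ let
$$
K(a)=(-a)^{-1-\alpha}e^{at}\int_0^\infty(s-at)^\alpha e^{-s}\,ds
=\Gamma(1+\alpha)(-a)^{-1-\alpha}-\int_0^ts^\alpha e^{as}\,ds.
$$
For $\Re a<0$ both expressions equal $\int_t^\infty s^\alpha e^{as}\,ds$. The second gives $(aK)'=-\alpha K-t^{1+\alpha}e^{at}$, and therefore
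\begin{equation}\label{parts}
-t^{1+\alpha}e^{at}x_k=\alpha w_kK+(ax_kK)'.
\end{equation}
The first gives, by Jensen's inequality,
\begin{equation}\label{Kb}
|K(a)|\le|a|^{-1-\alpha}(1+t|a|)^\alpha e^{t\Re a}.
\end{equation}

\section{Sign of the density $\nu_k$}

In the next three lemmas we assume $p\ge3$ and $k\ge2$, and we write $L=\mu^{k-2}$. They treat the intervals $[0,1/L]$, $[1/L,13L]$ and $[13L,\infty)$ in turn. Decimal constants in inequalities are rounded in the safe direction.

For small $t$ we factor $x_k'$ into two Laplace transforms and show that both densities are nonnegative. The factorization was suggested by the positive Laguerre sums of Askey and Gasper \cite{asga76}. The energy estimates follow Sonine's method \cite[Section 7.31]{szeg75}.

\begin{lem}\label{small}
$\nu_k(t)\ge0$ for $0\le t\le1/L$.
\end{lem}

\begin{proof}
First let $p=3$ and $k=2$. The pole $-2$ contributes $\frac32e^{-2t}$. The other poles are the zeros of $a^4+22a^3+36a^2+20a+2$, approximately $-0.127$, $-20.27$ and $-0.800\pm0.372i$. By \eqref{res} each of them contributes $-3b(b+\frac12)^2(1-b)^{-2}e^{bt}$. The coefficient is positive for the real zeros and has modulus less than $0.2$ for the other two. So $\nu_2(t)\ge\frac32e^{-2t}-0.4e^{-0.79t}>0$ on $[0,1]$.

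In the other cases we take
$$
(c,t_1)=(21/20,\,1)\ \text{ if }k=2,\ p\ge4;\qquad (c,t_1)=(3/5,\,e^{-2})\ \text{ if }k\ge3.
$$
Then $t_1\ge1/L$. Let $\psi(a)=(a+1+c)(a+1)^{-3/2}$ and $G=x_k/(a\psi)$. By \eqref{Dw},
$$
x_k'=\alpha\,G\cdot\psi(1-D_k).
$$
The left side is the transform of $t\nu_k(t)$. It is therefore enough to show that the inverse transforms of $\psi(1-D_k)$ and $G$ are nonnegative on $(0,t_1]$. The series $D_k=\sum\pi_Nq^N$ converges on a circle $|q|=r'>1$, so it can be inverted term by term. All $N$ are even and at least $8$.

Put $\xi=\sqrt{2t}$ and $y(\xi)=\xi e^{-\xi^2/2}\,{}_1F_1(-N;\frac32;\xi^2)$. Expanding $q^N=(1-2/(a+1))^N$, we see that $\psi(1-q^N)$ is the transform of
\begin{equation}\label{herm}
(\pi t)^{-1/2}\left[e^{-t}(1+2ct)-y'(\xi)-(1+c)\xi y(\xi)\right].
\end{equation}
The Hermite function $y$ satisfies $y''+(4N+3-\xi^2)y=0$, $y(0)=0$, $y'(0)=1$. Thus $y'^2+(4N+3-\xi^2)y^2$ decreases from the value $1$. By the Cauchy--Schwarz inequality, for $t\le1$,
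$$
|y'+(1+c)\xi y|\le\left(1+\frac{2(1+c)^2t}{4N+3-2t}\right)^{1/2}\le e^{(1+c)^2t/33}.
$$
The inequality $e^{t+(1+c)^2t/33}\le1+2ct$ holds at $t=0$ and at $t=t_1$, and hence in between by convexity. So \eqref{herm} is nonnegative on $(0,t_1]$.

Next let $S_N$ be the inverse transform of $q^N/a$. Then $S_N(0)=1$, and the identity $(a^2-1)\,dq^N/da=2Nq^N$ becomes
$$
(tS_N')'+2NS_N=f,\qquad f(t)=tS_N(t)-\int_0^tS_N(s)\,ds.
$$
The function $J_0(\sqrt{8Nt})$ solves the homogeneous equation and takes values in $[-0.403,1]$. For the difference $z=S_N-J_0(\sqrt{8Nt})$ we have $z(0)=0$ and
$$
\left(z^2+\frac{tz'^2}{2N}\right)'=\frac{2fz'-z'^2}{2N}\le\frac{f^2}{16}.
$$
As long as $|z|\le0.29$, the oscillation of $S_N$ is less than $2$. Then $|f|\le2t$, and so $z^2\le t^3/12$. Since $1/\sqrt{12}<0.289$, this estimate persists on all of $[0,1]$.

Now $-G'/G$ is the transform of
$$
\ell(t)=1-\left(\tfrac32e^{-t}-e^{-(1+c)t}\right)-\alpha\left(1-\sum\pi_NS_N(t)\right).
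$$
The first bracket is largest when $e^{-ct}=3/(2+2c)$. Its maximum is less than $0.571$ for $c=21/20$, and less than $0.506$ for $c=3/5$. In the two cases we get, on $[0,t_1]$,
$$
\ell\ge0.429-\frac{1.403+0.289}4>0,\qquad \ell\ge0.494-\frac{1.403+0.015}3>0.
$$
The inverse transform $g$ of $G$ is continuous for $t>0$, and $g(t)\sim\lambda^k(\pi t)^{-1/2}$ as $t\to0$. It satisfies $tg(t)=\int_0^t\ell(t-s)g(s)\,ds$. So it cannot have a first zero in $(0,t_1]$.
\end{proof}

In the middle interval we compare $\nu_k(t)$ with $\alpha t^{-1-\alpha}/\Gamma(1-\alpha)$, the density that belongs to $a^\alpha$.

\begin{lem}\label{mid}
$\nu_k(t)>0$ for $1/L\le t\le13L$.
\end{lem}

\begin{proof}
Let $P=\mu L$, $\tau=t/L$ and $\delta=1/(4L)$. Apply Lemma \ref{ext} with $j=k-1$ and $v=1/13$, so that $0.07289\le P\epsilon\le1/13$. Let $\gamma$ consist of the arc $a=\delta e^{i\phi}$, $0\le\phi\le\pi/2$, followed by the parabola
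$$
a=i\omega-\xi,\quad \xi=\epsilon(\omega^2-\delta^2),\quad \omega\ge\delta.
$$
This path satisfies \eqref{disk}. Together with its mirror image it therefore surrounds all poles of $x_k$, and $\nu_k(t)=-\pi^{-1}\Im\int_\gamma e^{at}x_k\,da$. By \eqref{parts},
$$
t^{1+\alpha}\nu_k(t)=\frac{\alpha}{\Gamma(1-\alpha)}\,\frac{x_k(\delta)}{\delta^{\alpha}}+\frac\alpha\pi\Im\int_\gamma w_kK\,da.
$$
Here $x_k(\delta)\delta^{-\alpha}=u_k(\delta)^{-\alpha}\ge1$. In view of \eqref{Kb} and $\alpha\le1/3$, it suffices to prove that
\begin{equation}\label{crit}
\frac{\Gamma(2/3)}{\pi}\int_\gamma(1+t|a|)^{1/3}\,\frac{|w_k|}{|a|^\alpha}\,e^{t\Re a}\,\frac{|da|}{|a|}<1.
\end{equation}

Write $Q=q_{k-1}$ and $R=|Q|^2$. On $\gamma$ we have $R\le49/36$. We apply the weighted arithmetic--geometric mean inequality to the identity
$$
(1+R)|1+\alpha Q|^2=\tfrac{1+\alpha}2(1+\alpha R)|1+Q|^2+\tfrac{1-\alpha}2(1-\alpha R)|1-Q|^2.
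$$
It shows that the left side is at least $(1-\alpha^2R^2)^{1/2}|1+Q|^{1+\alpha}|1-Q|^{1-\alpha}$. Since $R^2\le2-\alpha^2$, the square root is at least $1-\alpha^2$. Consequently
\begin{equation}\label{env}
\frac{|w_k|}{|a|^\alpha}=|D_{k-1}|\,|u_{k-1}|^{-\alpha}|W(Q)|\le|D_{k-1}|\,\frac{1+R}{|Y_{k-1}|}.
\end{equation}

On the arc, let $\theta$ be the value of the series $q_{k-2}$ at the point $|q|$. As $|1-a|^2\le17/16$, Lemma \ref{ser} gives
$$
\theta^{-2}-1\ge L(|q|^{-2}-1)\ge\tfrac{16}{17}\cos\phi,\quad |D_{k-1}|\le\theta^2,\quad |Y_{k-1}|\ge\tfrac{16}{17}\mu\theta^{-4}.
$$
Also $R\le1/(|Y_{k-1}|-1)$. So \eqref{env} is at most $0.168(1+\frac{16}{17}\cos\phi)^{-3}$. The product $e^{(\tau/4)\cos\phi}(1+\frac{16}{17}\cos\phi)^{-3}$ is a convex function of $\cos\phi$, and we bound it by its chord. The arc then contributes to \eqref{crit} at most
\begin{equation}\label{arc}
0.0725\,(1+\tau/4)^{1/3}\,(0.571+0.137e^{\tau/4}).
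\end{equation}

On the parabola we have
$$
|1-a|^2\le(1+\epsilon)^2(1+\omega^2)e^{\epsilon\xi},\quad \omega\le|a|\le\omega e^{\epsilon\xi/2},\quad |da|\le e^{2\epsilon^2\omega^2}d\omega.
$$
Lemma \ref{ext} gives $|D_{k-1}|\le20/19$ and
$$
|Y_{k-1}|\ge\frac{169}{49}\,\frac{Pe^{-\epsilon\xi}}{\omega+1/\omega},\qquad R=\frac{|1-Q^2|}{|Y_{k-1}|}\le\frac{85}{36|Y_{k-1}|}.
$$
Using $2\le\omega+1/\omega$ and $P\ge e^2$, we find that \eqref{env} is at most
$$
e^{2\epsilon\xi}\left[h\left(\frac1{P\omega}\right)+h\left(\frac\omega P\right)\right],\qquad h(s)=0.334s+0.21s^2.
$$
Since $t\epsilon\delta^2\le1/(16e^2)$ and $\epsilon/t\le1/(13e^2)$, the exponential factors in \eqref{crit} have product at most
$$
e^{t\epsilon\delta^2-(t-4.17\epsilon)\epsilon\omega^2}\le1.0085\,e^{-t\omega^2/(14.4P)}.
$$
Thus the parabola contributes at most
$$
0.435\int_\delta^\infty(1+t\omega)^{1/3}\left[h\left(\frac1{P\omega}\right)+h\left(\frac\omega P\right)\right]e^{-t\omega^2/(14.4P)}\,\frac{d\omega}\omega.
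$$
In the first term we drop the exponential and use $1+t\omega\le(1+\tau/4)\omega/\delta$ and $P\delta\ge e^2/4$. The result is at most $0.135(1+\tau/4)^{1/3}$. Adding \eqref{arc}, we get at most
$$
\mathcal E_1(\tau)=(1+\tau/4)^{1/3}(0.177+0.01e^{\tau/4}).
$$
In the second term we integrate from $0$ and apply Jensen's inequality to the cube root, once for each monomial of $h$. With $n=tP$, the result is at most
$$
\mathcal E_2(n)=\frac{0.49}{\sqrt n}(1+2.15\sqrt n)^{1/3}+\frac{0.66}n(1+3.37\sqrt n)^{1/3}.
$$

The function $\mathcal E_1$ increases and $\mathcal E_2$ decreases, and $n\ge e^2$. If $\tau\le8$, the left side of \eqref{crit} is at most $\mathcal E_1(8)+\mathcal E_2(e^2)<0.37+0.54$. If $8\le\tau\le13$, then $n\ge8e^2$, and it is at most $\mathcal E_1(13)+\mathcal E_2(8e^2)<0.71+0.20$.
\end{proof}

For large $t$ we show that a real pole near the origin outweighs all nonreal poles.

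\begin{lem}\label{large}
$\nu_k(t)>0$ for $t\ge13L$.
\end{lem}

\begin{proof}
Apply Lemma \ref{ext} with $j=k-2$ and $v=2-\sqrt3$. Then $s:=\epsilon t\ge2.887$. Write $Q=q_{k-2}$ and $\zeta=1/Y_{k-2}=Q^2/(1-Q^2)$. For $|q|\le r$ we have $|Q|\le\sqrt3$ and $|D_{k-2}|\le1.211$. On the circle $\mathcal C$ given by $|q|=r$, we have $\rho=|1-q^2|/(r^2-1)\ge1$ and $|\zeta|\le3/(2\rho)$.

We first locate the poles outside $\mathcal C$. The continued fraction for the tangent of a multiple angle \cite[Section 4.25]{nist10} gives
$$
\tanh(p\artanh\alpha Q)=\frac{Q}{1+Q^2/V},\qquad V=\frac{3+U_2}{1-\alpha^2},
$$
where $U_i=(1-i^2\alpha^2)Q^2/(2i+1+U_{i+1})$ for $2\le i<p$, and $U_p=0$. Since $\varphi(Q)=\tanh(\artanh Q-p\artanh\alpha Q)$, it follows that
$$
\frac1{q_{k-1}}+\alpha=\frac Z{Q\zeta},\qquad Z=\zeta+V+\alpha Q\zeta.
$$
For $|Q|^2\le3$, backward induction gives $|U_3|\le\frac12$ and $|U_2|\le\frac23(1-4\alpha^2)$. If $\Re Q^2\le1$, then $\Re\zeta\ge-1$. If $\Re Q^2>1$, then $|\arg U_2|\le\arccos\frac13+\arcsin\frac1{10}<\pi/2$, so $\Re U_2\ge0$. On $\mathcal C$ we therefore have
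$$
\Re(\zeta+V)\ge\frac{\min\{\frac43+\frac{11}3\alpha^2,\ \frac32(1+\alpha^2)\}}{1-\alpha^2}\ge\frac{3\sqrt3}2(\alpha+0.38).
$$
The last step holds because the middle expression is $15/8$ for $p=3$ and at least $\frac43+5\alpha^2$ for $p\ge4$. As $|Q\zeta|\le3\sqrt3/(2\rho)$, we conclude that
\begin{equation}\label{Wb}
\Re Z>0,\qquad |W(q_{k-1})|\le(0.38\rho)^{-2}\qquad\text{on }\mathcal C.
\end{equation}
In $|q|<r$ the only poles of $Z$ are the simple poles $q=\pm1$ of $\zeta=q^2\Omega_{k-2}/(1-q^2)$. By the argument principle $Z$ has two zeros there. Hence $x_k$ has at most two poles in $|q|\le r$.

Both poles exist and are real. To see this, define $v_1\in(0,1/\lambda)$ by $F(-v_1)=-\lambda$. Then
$$
\lambda/16\le v_1\le0.127.
$$
Indeed, $|F(-y)|/y=\exp(2p\artanh(\alpha\frac{1+y}{1-y}))$ increases with $\alpha$ and $y$. It is at most $2.5^3<16$ for $y\le1/8$. At $y=0.127$ it exceeds $15.8$ for $p=3$ and $13.2$ for all $p$, and so it exceeds $\lambda/y$. One pole is the point $-\beta\in(-\epsilon,0)$ at which $u_{k-2}=-v_1$. The other is the reciprocal of the point in $(-\beta,0)$ at which $u_{k-1}=-1/\lambda$. Both contributions \eqref{res} are positive, since $x_{k-1}>0$ and $u_{k-1}'=x_{k-1}^{-p}D_{k-1}>0$ at these points.

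At $a=-\beta$ we have $|Y_{k-2}|\le0.4$ and, by Lemma \ref{ext} with $v_1$ in place of $v$, $D_{k-2}\le1.09$. So the coefficient of $e^{-\beta t}$ in $\nu_k$ is
\begin{equation}\label{c0}
\frac{4\alpha\beta(\beta/\lambda)^\alpha}{(1-\alpha^2)D_{k-1}(-\beta)}\ge\frac{4\alpha\beta(\beta/\lambda)^\alpha}{1.09}\cdot\frac{0.6-\alpha^2}{(1-\alpha^2)^2}\ge2.2\,\alpha\beta(\beta/\lambda)^\alpha.
\end{equation}
On $[-\epsilon,0)$ we have $d\log|u_{k-2}|/d\log|a|=D_{k-2}\in[1,1.211]$. Thus $b:=\beta/\epsilon$ satisfies
\begin{equation}\label{bb}
0.233\le v_1/v\le b\le(v_1/v)^{1/1.211}\le0.54.
\end{equation}

It remains to bound the contribution $\nu^*(t)$ of the poles inside $\mathcal C$. On $\mathcal C$ write $\Re a=-\epsilon(1+\eta)$, $\eta\ge0$. Equality holds in \eqref{disk}, so
$$
1+|a|^2=(1+\epsilon^2)(1+\eta),\qquad |1-a|^2=(1+\epsilon)^2(1+\eta).
$$
From $(1-u_{k-2})^2=(1-a)^2\Omega_{k-2}x_{k-2}^{-p}$ we get
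$$
w_{k-1}=\frac{\lambda(1-a)^2}{(u_{k-2}+\lambda)^2}\cdot D_{k-2}\,\Omega_{k-2}\,x_{k-2}^{1-p}.
$$
The second factor has nonnegative coefficients in $q$. The inequality $|Q|\le\sqrt3$ means $|u_{k-2}+2|\ge\sqrt3$, which implies $|u_{k-2}+\lambda|\ge\lambda-v$. Hence $|w_{k-1}|\le(1+\eta)w_{k-1}(-\epsilon)$ on $\mathcal C$. By \eqref{bb}, $\epsilon/v\le\beta/v_1\le16\beta/\lambda$, and so
$$
w_{k-1}(-\epsilon)=\left(\frac\epsilon v\right)^\alpha D_{k-2}(-\epsilon)W(\sqrt3)\le\frac{1.211\cdot16^\alpha}{(3^{-1/2}+\alpha)^2}\left(\frac\beta\lambda\right)^\alpha\le3.69\left(\frac\beta\lambda\right)^\alpha.
$$
For the last step it is enough to check $\alpha=0$ and $\alpha=1/3$, by logarithmic convexity.

Let $q=re^{i\phi}$ and $\Lambda=(r^2+1)/(r^2-1)$. Then $\rho^2=\cos^2\phi+\Lambda^2\sin^2\phi$ and $|da/a|=(\Lambda^2-1)^{1/2}\rho^{-1}d\phi$. The integrals of $\rho^{-2}$ and $\rho^{-4}$ over $[0,\pi/2]$ are $\pi/(2\Lambda)$ and $\pi(1+\Lambda^2)/(4\Lambda^3)$. By the Cauchy--Schwarz inequality, $\pi^{-1}\int\rho^{-2}|da/a|\le8^{-1/2}$ over each quadrant of the circle $|q|=r$. In the two quadrants where $|a|\le1$ we use $(1+\eta)e^{-s\eta}\le1$. In the other two, $\eta\ge0.866$ and $(1+\eta)e^{-s\eta}\le0.154$.

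Integrating \eqref{parts} over $\mathcal C$ gives $t^{1+\alpha}\nu^*(t)=\frac{\alpha}{2\pi i}\oint_{\mathcal C}w_kK\,da$. We insert \eqref{Kb}, \eqref{Wb} and the bounds just obtained, and use $|a|\ge\epsilon$:
$$
t|\nu^*(t)|\le\alpha\left(1+\frac1s\right)^{1/3}\frac{3.69}{0.38^2}\cdot\frac{1.154}{\sqrt8}\left(\frac\beta\lambda\right)^\alpha e^{-s}\le11.6\,\alpha\left(\frac\beta\lambda\right)^\alpha e^{-s}.
$$
Together with \eqref{c0}, this yields
$$
t\nu_k(t)\ge\alpha(\beta/\lambda)^\alpha e^{-s}\left(2.2\,bs\,e^{(1-b)s}-11.6\right).
$$
The function $bs\,e^{(1-b)s}$ increases with $s$ and is logarithmically concave in $b$. At $s=2.887$ it exceeds $5.8$ for both $b=0.233$ and $b=0.54$. So the bracket is positive.
\end{proof}

The three lemmas combine to give the scalar result.

\begin{thm}\label{main}
For all integers $p\ge2$ and $k\ge0$, the Halley iterate $x_k$ is a Bernstein function, that is, $\nu_k\ge0$ on $[0,\infty)$. In particular, for $k\ge1$ and every $d>0$, the coefficients of $z,z^2,\ldots$ in $x_k(d-z)$ are all negative.
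\end{thm}

\begin{proof}
We have $\nu_0=0$ and $\nu_1(t)=(\lambda^2-1)e^{-\lambda t}$. For $p\ge3$ and $k\ge2$ use Lemmas \ref{small}, \ref{mid} and \ref{large}. For $p=2$, \cite[Lemma 2.1]{koub12} gives $x_k=\sqrt a\coth(N\artanh\sqrt a)$ with $N=3^k$. The poles are $b=-\tan^2(j\pi/N)$, $1\le j<N/2$, and their residues $2b(1-b)/N$ are negative. Finally, by \eqref{lap} the coefficient of $z^i$, $i\ge1$, is $-\int_0^\infty t^ie^{-dt}\nu_k(t)\,dt/i!$.
\end{proof}

\section{Halley's method for the matrix $p$th root}

For a matrix $A$ and a number $\sigma>0$, Halley's method reads
\begin{equation}\label{HM}
X_{k+1}=X_k\left((p+1)X_k^p+(p-1)A\right)^{-1}\left((p-1)X_k^p+(p+1)A\right),\quad X_0=\sigma I.
\end{equation}
Suppose that the eigenvalues of $A$ lie in the closed right half-plane. By Lemma \ref{ser} the sequence is defined, and $X_k=\sigma x_k(\sigma^{-p}A)$. If they lie in the open half-plane, then $X_k\to A^{1/p}$; this is known from \cite{iann08}, and it also follows from $|q_k|\le|q|^{3^k}$.

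\begin{thm}\label{mat}
Let $p\ge2$ be an integer, let $A$ be any $M$-matrix, singular or nonsingular, and let $\sigma>0$. Then every $X_k$ in \eqref{HM} is a nonsingular $M$-matrix.
\end{thm}

\begin{proof}
We may take $\sigma=1$. By \eqref{lap},
\begin{equation}\label{matlap}
X_k=\lambda^kI-\int_0^\infty e^{-tA}\nu_k(t)\,dt.
\end{equation}
Since $e^{-tA}\ge0$, Theorem \ref{main} shows that $X_k$ is a $Z$-matrix. Its eigenvalues have real part at least $\lambda^k-\int_0^\infty\nu_k(t)\,dt=\lambda^{-k}>0$.
\end{proof}

The same formula removes the restriction on the diagonal for $H$-matrices. We denote the comparison matrix of $A$ by $\langle A\rangle$.

\begin{cor}
Let $A$ be real with positive diagonal entries, and let $\langle A\rangle$ be a nonsingular $M$-matrix. Then, for every $p\ge2$ and $\sigma>0$, each $X_k$ in \eqref{HM} has the same properties.
\end{cor}

\begin{proof}
Take $\sigma=1$. We have $|e^{-tA}|\le e^{-t\langle A\rangle}$, so the eigenvalues of $A$ lie in the open right half-plane and \eqref{matlap} applies. It shows that $X_k$ has a positive diagonal and that $\langle X_k\rangle\ge x_k(\langle A\rangle)$. The matrix on the right is a nonsingular $M$-matrix by Theorem \ref{mat}, and hence so is $\langle X_k\rangle$.
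\end{proof}

The freedom to choose $\sigma$ can save steps. Suppose that the $M$-matrix $A$ has real eigenvalues, the smallest being $a_1>0$ and the largest $a_n=\kappa a_1$. With $\sigma^p=\sqrt{a_1a_n}$, Lemma \ref{ser} gives $Y_k\ge4\mu^k\kappa^{-1/2}$ at each scaled eigenvalue. So $|q_k|\le5^{-1/2}$ at all of them once $k\ge\frac12\log_\mu\kappa$, and from then on $|q_{k+1}|\le|q_k|^3$. The earlier results require $\sigma^p\ge\max_ia_{ii}$, which forces $\sigma^{-p}a_1\le2/\kappa$. Since $F(u)\le\mu u$ for $u\ge0$, the same accuracy then needs $k\ge\log_\mu(0.19\kappa)$. For large $\kappa$, Theorem \ref{mat} thus allows the initial phase to be about halved with no loss of structure. Entrywise monotone convergence, on the other hand, does not carry over: for $\sigma=1$ and a scalar $a>1$ the iterates increase.

We end by showing that Schr\"oder's method behaves differently. For $(m,p)\ne(1,2)$ let
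$$
d_{m,p}=1+\frac1{m-1-1/p}\quad(m\ge2),\qquad d_{1,p}=\frac{2(p-1)}{p-2}\quad(p\ge3).
$$

\begin{thm}\label{schr}
Let $(m,p)\ne(1,2)$ and $d>d_{m,p}$. There is a nonsingular $M$-matrix with all diagonal entries equal to $d$ for which Schr\"oder's method, started from $I$, produces a positive off-diagonal entry in its first or second step.
\end{thm}

\begin{proof}
Let $A=dI-J$, where $J$ has ones on the superdiagonal and zeros elsewhere. For $m\ge2$ take $A$ of order $m$. The $(1,m)$ entry of the first iterate $T_m(I-A)$ is
$$
b_{m-1}+mb_m(1-d)=b_{m-1}\left(1-(m-1-1/p)(d-1)\right),
$$
which is positive because $b_{m-1}<0$. For $m=1$ take $A$ of order $3$. The second scalar iterate is $(p-1)(a+p-1)/p^2+p^{p-2}a(a+p-1)^{1-p}$. The $(1,3)$ entry of the second matrix iterate is half its second derivative at $d$, namely
$$
\frac{p^{p-2}(p-1)\left((p-2)d-2(p-1)\right)}{2(d+p-1)^{p+1}}>0. \qedhere
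$$
\end{proof}

By \cite{gulu20}, the structure is preserved when $d\le1$. Since $d_{m,p}\to1$ as $m\to\infty$, no larger bound on the diagonal works for the whole Schr\"oder family. We have not determined the best bound for a fixed $m$.

\end{document}
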